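# Local Convergence and First Hitting Time of the Unmodified Standard Particle Swarm SPSO2011

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence guarantees for standard particle swarm optimization 2011 (SPSO2011) have so far required a change to its update rule. We analyze the unmodified rule with the global best topology on $\mathbb R^d$, $d\ge3$. We assume that the coefficients lie in an explicit region containing the default values, that the swarm size exceeds a constant $N_0$, and that the initial positions do not all coincide. On smooth strongly convex functions with condition number $\kappa$, the expected number of evaluations needed for accuracy $\varepsilon$ is $O(\kappa d\,\mathrm{polylog}(\kappa d)\log(1/\varepsilon))$, plus an initialization term. On an explicit subregion, $N_0$ and all constants are independent of $d$. This subregion contains the common setting $\omega=0.7298$, $\phi=1.4962$, but not the SPSO2011 defaults. We also characterize when the algorithm succeeds. On a real-analytic function with bounded sublevel sets and one critical point, and from an initialization with a positive density, it converges to the minimizer almost surely if and only if the function is quasiconvex. No stagnation assumption or mean-field limit is used. The constant $N_0$ is not computed.**

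***Index Terms*—First hitting time, local convergence, particle swarm optimization (PSO), quasiconvexity, stability analysis.**

## I. Introduction

Particle swarm optimization (PSO) [1] has no explicit step size. Its sampling radius is derived from the distances between particles and their attractors. Stability makes these distances shrink, while optimization requires that they do not shrink too early. This paper studies the conflict for the standard version SPSO2011 [2].

Bonyadi and Michalewicz [3] estimated the stability boundaries of SPSO2011 and found that they vary with the dimension. They observed that a particle at rest on its attractors does not move, and concluded that the algorithm is not locally convergent. They repaired it by bounding the sampling radius from below, and left the first hitting time as an open problem. Their example does not show what happens from an ordinary initial state, how long the search takes, or whether the swarm must grow with the dimension.

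We address these questions for the unmodified algorithm in dimension $d\ge3$. The inertia weight $\omega$ and the acceleration coefficient $\phi$ are assumed throughout to satisfy

$$\frac12<\omega<1,\qquad \frac{3(1-\omega)^2}{1+\omega}<\phi<\frac{9(1-\omega^2)}{4-2\omega}.\tag{1}$$

The positive results need a swarm of size $N\ge N_0$. Their constants, including $N_0$, are independent of $d$ if also

$$\phi>3(1-\omega^2).\tag{2}$$

The defaults $(\omega,\phi)\approx(0.721,1.193)$ of [2] satisfy (1) only. The common setting $(0.7298,1.4962)$, which derives from [4], satisfies both conditions. The results are as follows.

1) On a slope of a quasiconvex function, a swarm that has become too small has a drift that enlarges it again (Theorem 1).
2) On smooth strongly convex functions, the expected hitting time is $O(\kappa d\,\mathrm{polylog}(\kappa d)\log(1/\varepsilon))$, plus an initialization term (Theorem 2).
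3) On $C^2$ strictly quasiconvex functions with bounded sublevel sets and one critical point, the algorithm converges almost surely. On every $C^1$ function that is not quasiconvex and has dense noncritical points, it can converge to a noncritical point, whatever the swarm size (Theorem 3).

Under (2), the second result matches the rate known for the (1+1) evolution strategy [5], up to logarithmic factors. Its dependence on $d$ and $\varepsilon$ is nearly optimal, because a method that makes boundedly many comparisons per iteration needs order $d\log(1/\varepsilon)$ iterations [6]. We know of no earlier published bound of this kind for an unmodified PSO.

Section II defines the algorithm. Section III bounds how fast particles contract, and Section IV proves that small swarms expand. Section V bounds the hitting time. Section VI treats quasiconvexity, and Section VII concludes.

## II. Particle Swarm Optimization

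We minimize $f:\mathbb R^d\to\mathbb R$. Particle $i\le N$ has position $x_t^i$, velocity $v_t^i$ and personal best $p_t^i$. The global best is $g_t$. We omit $i$ when it is clear. Put

$$m_t=\frac{p_t+g_t}{2},\qquad D_t=2(m_t-x_t),\qquad F_t=\begin{cases}\phi D_t/3,&p_t\ne g_t,\\ \phi D_t/4,&p_t=g_t.\end{cases}$$

The update is

$$v_{t+1}=\omega v_t+F_t+|F_t|\zeta_t,\qquad x_{t+1}=x_t+v_{t+1}.\tag{3}$$

The vectors $\zeta_t^i$ are independent copies of $\zeta=U\xi$. Here $U$ is uniform on $[0,1]$, and $\xi$ is independent of $U$ and uniform on the unit sphere. This is [3, (6)–(8) and Algorithm 1] with $\phi_1=\phi_2=\phi$.

A particle *improves* at time $t+1$ if $f(x_{t+1})<f(p_t)$, and then $p_{t+1}=x_{t+1}$. If the best new position is strictly better than $g_t$, it becomes $g_{t+1}$ and its particle *takes over*. Ties are broken by index, and attractors are otherwise unchanged. Initially $p_0^i=x_0^i$, and $g_0$ is the best of these points. Comparisons are exact and there is no boundary handling.

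*Notation 1:* For an exponent $\beta\ge1$, fixed in Section IV-C, let

$$\Phi_t=\Big(\sum_i|D_t^i|^\beta\Big)^{1/\beta},\qquad V_t=\max_i|v_t^i|,\qquad \sigma_t=\max_i\big(|v_t^i|+|x_t^i-g_t|+|p_t^i-g_t|\big).$$

Write $a=\phi/3$, $\Delta g_t=g_t-g_{t-1}$, and $\mathcal F_t$ for the history up to time $t$. Positive constants $c,C$ may change between occurrences. They depend on $\omega$ and $\phi$, and they depend on $d$ only when (2) fails. Before Section V they do not depend on $N$. Constants $c_k,C_k$ may also depend on $k$.

*Definition 1:* A particle is in the *running* mode at time $t$ if it improves at $t$. Otherwise it is *leading* if $p_t=g_t$, and *following* if not. In each mode $F_t=b(o_t-x_t)$, where $(b,o_t)$ is $(a,g_t)$, $(\phi/2,m_t)$ and $(2\phi/3,m_t)$, respectively.

*Definition 2:* To *mute* a set of particles is to ignore them when $g_t$ is updated. The resulting path $(g_t)$ is called their *environment*.

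The environment is independent of the noise of the muted particles. Given the environment, these particles are independent. The muted and true processes agree until one of them takes over.

We use two elementary bounds. For all $z$ and $s,\lambda>0$, the inequality $|z+s\zeta|\ge\big||z|-sU\big|$ gives

$$P(|z+s\zeta|\le\lambda s)\le2\lambda,\qquad E|z+s\zeta|^{-1/2}\le Cs^{-1/2}.\tag{4}$$

If $p_t^j=g_t$, then $|x_t^j-g_t|=|D_t^j|/2$, and the definition of $D_{t+1}^j$ gives

$$|\Delta g_{t+1}|\le C\big(|D_t^j|+|D_{t+1}^j|+|v_{t+1}^j|\big).\tag{5}$$

## III. Stability Analysis

Second-order stability of PSO has been studied with fixed attractors [7], [8], and with attractors whose moments are assumed to converge [9]. We use the same moment calculation for upper bounds. We also need lower bounds on contraction that hold while the attractors move.

### A. Upper Bounds

Let $\chi_b(z)=z^2-(1+\omega-b)z+\omega$. By (1), all three values of $b$ lie between $(1-\sqrt\omega)^2$ and $(1+\sqrt\omega)^2$. Hence $\chi_b$ has nonreal roots of modulus $\sqrt\omega$. Let $\alpha_0=1,\alpha_1,\ldots$ be the impulse response of the corresponding recursion. The variance formula for a second-order autoregression gives

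$$\Gamma(b):=b^2\sum_j\alpha_j^2=\frac{b(1+\omega)}{(1-\omega)(2+2\omega-b)}.$$

The upper bound on $\phi$ in (1) says that $\Gamma(2\phi/3)<3$. Condition (2) says that $\Gamma(a)>1$.

*Lemma 1:* There is a positive definite quadratic form $Q(z,v)$, which takes one of two versions according to whether $p=g$, with the following properties.

(a) Let $\mathcal A$ be the event that the particle does not improve at $t+1$ and $|\Delta g_{t+1}|\le\lambda$. Then
$$E[Q(x_{t+1}-m_{t+1},v_{t+1})1_{\mathcal A}\mid\mathcal F_t]\le(1-c)Q(x_t-m_t,v_t)+C\lambda^2.$$

(b) If $\{f\le f(p_t)\}\subset B(0,R)$, then
$$E[Q(x_{t+1},v_{t+1})\mid\mathcal F_t]\le(1-c)Q(x_t,v_t)+CR^2.$$

*Proof:* We have $F=b(m-x)$, with $b=\phi/2$ if $p=g$ and $b=2\phi/3$ otherwise. Let $Q_b(z,v)=\sum_j(1+c)^j|z_j|^2$, where $(z_j)$ is the noiseless orbit from $(z,v)$ with attractor $0$. Since $E|\zeta|^2=1/3$ and $\Gamma(b)<3$, for small $c$ one noisy step with attractor $0$ multiplies $Q_b$ in expectation by at most $1/(1+c)$.

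Scale the version for $p=g$ so that it dominates the other. Without an improvement, the version can only change to the smaller one. Young's inequality now gives (a). It also gives (b), apart from a change to the larger version.

Such a change requires $|x_{t+1}|\le R$. By (4), this has probability at most $\min(1,CR/|D_t|)$. On this event $Q(x_{t+1},v_{t+1})\le C(|D_t|+R)^2$. The extra expectation is at most $CR(|D_t|+R)$, which Young's inequality absorbs. ∎

### B. Lower Bounds

*Lemma 2:* Given $\mathcal F_t$, each of the following has probability at most $C\lambda$, uniformly in $N$ and $\beta$.

(a) Particle $i$ does not take over at $t+1$, and $|D_{t+1}^i|<\lambda|D_t^i|$. For a muted particle the first condition can be dropped.

(b) Particle $i$ takes over at $t+1$, and $\Phi_{t+1}<\lambda N^{1/\beta}|D_t^i|$.

(c) $\Phi_{t+1}<\lambda\Phi_t$.

*Proof:* Condition on the noise of the other particles. In (a), $D_{t+1}^i$ equals $g_{t+1}-x_{t+1}^i$ or $p_t^i+g_{t+1}-2x_{t+1}^i$, with $g_{t+1}$ fixed. Thus (4) applies.

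In (b), $D_{t+1}^j=p_{t+1}^j-2x_{t+1}^j+x_{t+1}^i$ for $j\ne i$. By (4) and Markov's inequality, at least half of these vectors have norm at least $4\lambda|D_t^i|$, except with probability $C\lambda$.

For (c), give particle $i$ the weight $|D_t^i|^\beta/\Phi_t^\beta$. Except with probability $C\lambda$, the particles for which (a) or (b) occurs with $3\lambda$ in place of $\lambda$ have total weight below $1/3$. Then either the particle that takes over has weight above $1/3$, or the remaining unexceptional particles do. In both cases $\Phi_{t+1}\ge\lambda\Phi_t$. ∎

In particular, $\Phi_0>0$ implies that $\Phi_t>0$ for all $t$, almost surely. The next lemma shows that noise makes contraction strictly slower than the noiseless rate $\sqrt\omega$.

*Lemma 3:* There is $\rho\in(\sqrt\omega,1)$ such that, in every fixed environment and for $s<t$,

$$P\big(\text{the mode is constant on }[s+1,t],\ |D_t|<\lambda\rho^{t-s}|D_s|\ \big|\ \mathcal F_s\big)\le C\lambda^{1/4}.$$

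*Proof:* Fix a mode, and consider a particle forced to use it from time $s+1$ on. Its attractors $o_n$ are deterministic. Write $Z_n=(x_n,x_{n-1})$, and use the norm

$$\|(x,x')\|^2=|x|^2-(1+\omega-b)\langle x,x'\rangle+\omega|x'|^2.$$

A noiseless step multiplies distances in this norm by exactly $\sqrt\omega$.

Let $\psi(Z)=\|Z\|^{-1/2}$. Its Laplacian in the first component is at most $-\frac12(d-\frac52)\|Z\|^{-5/2}$. Hence adding $r\zeta$ to that component never increases $E\psi$. If $r\ge c\|Z\|$, it multiplies $E\psi$ by at most $1-c'$, uniformly in $d\ge3$.

Put $\Omega_n=\sup_W E\psi(Z_n-W)$. Then $\Omega_{s+1}\le C|D_s|^{-1/2}$ by (4), and $\Omega_{n+1}\le\omega^{-1/4}\Omega_n$.

We obtain a strict gain over two steps. Fix $W$, and let $W'$ be its preimage under the two noiseless steps from time $n$. Let $Z^*$ be the state whose noiseless orbit has $x_n=o_n$ and $x_{n+1}=o_{n+1}$. Whatever the noise,

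$$|x_n-o_n|+|x_{n+1}-o_{n+1}|\ge c\|Z_n-Z^*\|.$$

On the event $\mathcal A=\{\|Z_n-Z^*\|\ge\|Z_n-W'\|/4\}$, one of the two steps therefore gains the factor $1-c'$. Off $\mathcal A$ we have $\psi(Z_n-W')\le\psi(Z_n-Z^*)/2$, so $E[\psi(Z_n-W')1_{\mathcal A^c}]\le\Omega_n/2$. It follows that $\Omega_{n+2}\le\omega^{-1/2}(1-c'/2)\Omega_n$. Hence, for some $\rho\in(\sqrt\omega,1)$,

$$\Omega_t\le C(\rho^{t-s}|D_s|)^{-1/2}.$$

For $t\ge s+2$, take $W=(o_t,o_{t-1})$. Markov's inequality shows that $|x_t-o_t|$ or $|x_{t-1}-o_{t-1}|$ exceeds $\sqrt\lambda\rho^{t-s}|D_s|$, except with probability $C\lambda^{1/4}$. By (4), $|x_t-o_t|\ge\sqrt\lambda|x_{t-1}-o_{t-1}|$, except with probability $C\sqrt\lambda$. Finally, $|D_t|\ge|x_t-o_t|$. The case $t=s+1$ is Lemma 2(a). ∎

## IV. Local Convergence

### A. Earlier Results

Local convergence in several dimensions has been obtained by adding a perturbation, a velocity reset or a minimum radius [3], [10], [11]. Lehre and Witt [12] showed that small unmodified swarms can have infinite expected hitting time; see also [13]. Mean-field results concern regularized attractors [14], [15]. A recent diffusion limit keeps the exact attractors, but uses additive noise [16].

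Two ideas below have precedents. Schmitt and Wanka [11] proved one-dimensional convergence of classical PSO by showing that a running swarm gains potential. Logarithmic potentials that penalize a poor step size are used for evolution strategies in [5], [17].

### B. Particles on a Slope

In this section $f$ is $C^1$ and quasiconvex, which means that its sublevel sets are convex.

*Definition 3:* For $\eta\le1$, the function $f$ is *$\eta$-flat* on a ball with center $z$ if $\nabla f(z)\ne0$ and, on that ball, $|\nabla f(x)-\nabla f(z)|\le\eta|\nabla f(z)|/\sqrt d$.

*Notation 2:* Let $e=-\nabla f(z)/|\nabla f(z)|$, $\pi(v)=\sqrt d\langle e,v\rangle$ and $y=-\sqrt d f/|\nabla f(z)|$. Put $u_t=\pi(v_t)$, and call $w_t=|F_t|\pi(\zeta_t)$ the *kick*.

Unless stated otherwise, all points in this subsection lie in such a ball. There

$$|y(x)-y(x')-\pi(x-x')|\le\eta|x-x'|.$$

If $f(g_t)\le f(p_t)$, quasiconvexity gives $y(m_t)\ge y(p_t)\ge y(x_t)$. Consequently

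$$u_{t+1}=\omega u_t+\pi(F_t)+w_t,\qquad \pi(F_t)\ge a\big(y(p_t)-y(x_t)\big)-C\eta|D_t|.\tag{6}$$

The polynomial $\chi_a$ is positive on $[0,\infty)$. By Pólya's theorem [18, Theorem 56], there is $k_0$ such that $(1+z)^{k_0-2}\chi_a(z)=\sum_{j=0}^{k_0}\varpi_jz^j$ with every $\varpi_j>0$. Thus, for every real sequence,

$$\sum_{j=0}^{k_0}\varpi_jz_{s+j}=\sum_{t=s+1}^{s+k_0-1}\binom{k_0-2}{t-s-1}\big(z_{t+1}-(1+\omega-a)z_t+\omega z_{t-1}\big).\tag{7}$$

*Lemma 4:* Consider a particle with $f(g_t)\le f(p_t)$ on $[0,k]$, and let $s\ge1$. For (a) and (b), assume that $w_t\ge-\lambda$ and $\eta(|v_t|+|D_t|)\le\lambda$ on this interval.

(a) If $|u_s|>C_k\lambda$, the particle is running throughout $[s+2k_0,k]$.

(b) If $s+3k_0\le k$, then $|u_s|\le C\big(\lambda+y(g_{s+3k_0})-y(g_s)\big)$.

(c) Suppose that $\eta\le c$, that $w_t\ge|F_t|/2$ for $s\le t<s+k_0$, and that there is no improvement in $(s,s+k_0)$. Then $|D_s|\le C\eta|v_s|$. Here the ball need only contain $x_{s-1}$ and the points $x_t,m_t$ for $s\le t<s+k_0$.

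*Proof:* Take $|r-n|\le k_0$ and $z_t=\pi(x_r-x_t)$. If $y(x_r)\le y(p_t)$ for $n<t<n+k_0$, then (6) and (7) give

$$\sum_j\varpi_jz_{n+j}\le C\lambda.\tag{8}$$

(a) If $u_s<0$, apply (8) with $r=s-1$ and $n=s$. Since $z_{s+j}=|u_s|-u_{s+1}-\dots-u_{s+j}$, some $t\le s+k_0$ has $u_t\ge c|u_s|-C\lambda$. If $u_s\ge0$, the same holds with $t=s$. By (6), $u_{t+1}\ge\omega u_t-C\lambda$. Therefore

$$u_t\ge c\,\omega^{t-s}|u_s|-C\lambda>\lambda\qquad(s+k_0\le t\le k).\tag{9}$$

So $y(x_t)$ increases on this interval, and after one improvement the particle keeps running. If it did not improve in $(n,n+k_0]$, where $n=s+k_0$, then (8) with $r=n+k_0$ would give $u_{n+1}\le C\lambda$. This contradicts (9).

(b) We may assume that (a) applies on $[s,s+3k_0]$. Put $n=s+2k_0$, $r=n+k_0$ and $G=y(g_r)-y(g_s)$. On $[n,r]$,
$$\pi(F_t)=a\pi(g_t-x_t)\ge a(z_t-G)-C\lambda.$$
Hence (8) holds with $\lambda+G$ in place of $\lambda$, and $u_{n+1}\le C(\lambda+G)$. Now use (9).

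(c) Apply (6) and (7) to the nonnegative sequence $z_t=y(p_s)-y(x_t)$, starting at $t=s-1$. With sums over $s\le t\le s+k_0-2$, this gives
$$0\le-c\sum|D_t|+C\eta\Big(|v_s|+\sum|D_t|\Big).$$
The claim follows for small $\eta$. ∎

*Notation 3:* Let $H_t=\max_i(|u_t^i|+|\pi(D_t^i)|)$ and $\Lambda_t=H_t+V_t$.

*Lemma 5:* Let $A$ bound all $|D_t^i|$ for $t\le k$ and all $|w_t^i|$ for $t<k$. If $\eta\le c_k$, then:

(a) $\Lambda_k\le C\omega^{k/2}\Lambda_0+C_kA$, and $\Lambda_k\le C(\Lambda_0+A)$.

(b) If $\Lambda_k>C_kA$, every particle changes mode at most $C$ times in $[1,k]$.

*Proof:* Put $\lambda=C(A+\eta V_0)$. By (3), (5) and the identity $\Delta p=\Delta D+2v-\Delta g$, this bounds $\eta$ times each of $|v|,|D|,|\Delta p|,|\Delta g|$. The increments of $y(p^i)$ and $y(g)$ lie between $0$ and $\max_j|u_{t+1}^j|+\lambda$. Hence

$$H_{t+1}\le C(H_t+\lambda),\qquad V_t\le\omega^tV_0+CA.\tag{10}$$

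These bounds settle both claims for $k\le5k_0+3$, so let $k$ be larger.

Fix a particle $j$, and let $u^*$ be the maximum of $|u_t^j|$ on $[1,3k_0+3]$. By (6), $|\pi(D_t^j)|\le C(u^*+\lambda)$ on $[1,3k_0+2]$. Since $\Delta p^j+\Delta g=\Delta D^j+2v^j$, and $y(p^j)$ is nondecreasing, the increments of $y(g)$ obey the same bound. Apply Lemma 4(b) with $s=1,2$ to every particle. Together with (6), it gives

$$H_1\le C(u^*+\lambda).$$

There are now two cases.

1) *Case 1: $H_1>C_k\lambda$.* By Lemma 4(a), every particle is running on $[5k_0+3,k]$. On this interval $g$ is one of the positions. The differences $\pi(x^i-x^j)$ obey the recursion of $\chi_a$, forced only by kicks. Thus $|\pi(D_t^i)|\le C\omega^{t/2}H_0+C\lambda$. By (6), $|u_t^i|$ satisfies the same bound.

2) *Case 2: $H_1\le C_k\lambda$.* Then (10) gives $H_k\le C_k\lambda$.

For small $\eta$, both cases give the first bound in (a). Iterate it with a fixed length for which $C\omega^{k/2}\le1/2$. With (10), this gives the second bound.

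Claim (b) is clear in Case 1. In Case 2, its hypothesis makes $V_0/A$ as large as we wish. Suppose that particle $i$ improves at $t\ge1$, does not improve in $[t+1,s]$, and improves at $s+1$, where $t<s\le k-2$. We show that this is impossible.

Choose $j$ with $p_{t+1}^j=g_{t+1}$, and $l$ with $|v_0^l|=V_0$. Up to errors $O(A)$, we have $x_{t+1}^j=g_{t+1}$, and each of these particles satisfies

$$v_n=\omega v_{n-1},\qquad \Delta x_n=v_n,\qquad
\begin{cases}x_n=g_n,&\text{if it improves at }n,\\ \Delta g_n=2v_n,&\text{otherwise.}\end{cases}\tag{11}$$

This is one of finitely many linear systems with scalar coefficients. Applying its pseudoinverse coordinatewise yields an exact solution within distance $C_kA$. In that solution $v^l\ne0$.

If $v^i=0$, then $g_n$ is constant for $n\ge t$. Particle $l$ must then lie at this point at both $t+1$ and $t+2$, which is impossible.

Otherwise, project on the direction of $v^i$, and normalize $x_t^i=g_t=0$ and $v_{t+1}^i=1$. Then $g_n=2x_n^i$ on $[t,s]$ and $x_{t+1}^j=2$. Moreover, $\Delta g_{t+2}\in\{v_{t+2}^j,2v_{t+2}^j\}$.

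- If $s\ge t+2$, then $v^j\ge v^i>0$, so $x_{s+1}^j>x_{s+1}^i=g_{s+1}$. Also $\Delta g_{s+1}=v_{s+1}^i-x_s^i<0$. Both alternatives in (11) fail for $j$ at time $s+1$.
- If $s=t+1$, then $\Delta g_{t+2}=\omega-1$, so $v_{t+2}^j\le-(1-\omega)/2$. Since $\omega>1/2$,
$$x_{t+3}^j\le(3+\omega^2)/2<1+\omega+\omega^2\le g_{t+3}.$$
Also $\Delta g_{t+3}>0$. Both alternatives fail for $j$ at time $t+3$.

Thus the improvement times of each particle in $[1,k-1]$ form an interval. Without an improvement, a following particle cannot become leading. This proves (b). ∎

The next lemma is the only place where condition (2) enters.

*Lemma 6:* There are $\delta_0,c_0,C_0>0$ such that the following holds for large $k$, with $M=\exp(c_0k)$. Consider a particle in a fixed environment, with $D_0\ne0$ and $\eta(|v_0|+|D_0|)\le c_k|D_0|$. With probability at least $\exp(-C_0k)$:

1) $w_t\ge\delta_0|F_t|$ for all $t<2k$; and
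2) at some $t\le k$, either $f(p_t)<f(g_t)$ or $|D_t|\ge M^5|D_0|$.

*Proof:* We require $\pi(\zeta_t)\ge\delta_0$ at every step, which costs a constant factor per step. One of the events $\pi(\zeta_0)\in[\delta_0,2\delta_0]$ and $\pi(\zeta_0)\in[3\delta_0,4\delta_0]$ forces $|u_1|\ge c|D_0|$. We require that event too. Let $s=2k_0+1$. By Lemma 2(a), these requirements up to time $s$ hold together with $|D_s|\ge c|D_0|$ with probability at least $c$.

If conclusion 2) fails, Lemma 4(a) applies with $\lambda=C\eta(|v_0|+M^5|D_0|)$, and the particle is running on $[s,k]$. So it suffices to treat a particle forced to run, for which $D_t=g_t-x_t$. We must show that, with probability $\exp(-Ck)$, it meets the requirement on $\zeta_t$ and reaches $|D_t|\ge c\exp(ck)|D_s|$.

*Suppose that (2) holds.* Condition each noise vector on $U\ge1-\delta_0$ and $\pi(\xi)\in[2\delta_0,3\delta_0]$. This event has probability bounded below independently of $d$. The component of $\zeta$ orthogonal to $e$ remains symmetric, and its squared norm is at least $1-3\delta_0$. Orthogonality of martingale increments gives

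$$E|D_t|^2\ge(1-3\delta_0)a^2\sum_{n=s}^{t-1}\alpha_{t-1-n}^2E|D_n|^2.$$

Since $\Gamma(a)>1$, a finite part of this kernel has mass above $1$ when $\delta_0$ is small. Hence $E|D_k|^2\ge c\exp(ck)|D_s|^2$.

Let $D^*=\max_{s\le t\le k}|D_t|$. Any two noise sequences satisfy $|D_t-D_t'|\le C\sum_{s\le n<t}(|D_n|+|D_n'|)$. Their values of $D^*$ therefore differ by a factor of at most $C^k$. It follows that $(D^*)^2$ exceeds half its mean with probability at least $C^{-k}$.

*Suppose that only (1) holds.* Constants may now depend on $d$. A complex number $z$ is a root of $\chi_b$ for $b=1+\omega-z-\omega/z$. For $z$ on the unit circle, close to but different from $1$, the inequality $a(1+\omega)>(1-\omega)^2$ gives $|b-a|<a$. After increasing $|z|$ slightly, we have $|z|>1$ and $b=a(1+\theta)$ with $|\theta|<1$.

Identify a plane orthogonal to $e$ with $\mathbb C$, and denote projection onto it by a hat. Put $\nu_t=\hat\zeta_t-\theta\hat D_t/|D_t|$ and $r_t=\Delta\hat g_{t+1}-\omega\Delta\hat g_t$. The quantity

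$$W_t=\hat D_t-\frac\omega z\hat D_{t-1}+\sum_{n=t}^{k-1}z^{t-1-n}r_n$$

satisfies $W_{t+1}=zW_t-a|D_t|\nu_t$. The density of $\zeta$ is bounded below on the unit ball. Hence, with conditional probability at least $c$, both $\pi(\zeta_t)\ge\delta_0$ and $|W_{t+1}|\ge|z||W_t|+c|D_t|$ hold. Since $|W_k|\le|D_k|+|D_{k-1}|$, the claim follows. ∎

### C. Expansion of a Small Swarm

Let $K_t=\Lambda_t/\Phi_t$, and define

$$\Psi_t=-\log\Phi_t+C_*\log(1+K_t).$$

In this definition, $e$ is the direction of $-\nabla f(g_t)$, or is arbitrary if that gradient vanishes.

**Theorem 1:** Assume (1) and $d\ge3$. There are $\beta,C_*,N_0$, and for each $N\ge N_0$ there are $\eta_0\in(0,1)$ and $k_*$, with the following property. Let $f$ be $C^1$ and quasiconvex. From any state with $\Phi_0>0$ in which $f$ is $\eta_0$-flat on $B(g_0,\sigma_0/\eta_0)$, some stopping time $1\le\tau\le k_*$ satisfies

$$E(\Psi_\tau-\Psi_0)\le-1.$$

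Under (2), none of these constants depends on $d$.

*Proof:* Take $\beta=\max(1,2C_0/c_0)$. We choose the other constants in this order: the first window length, $C_*$, a threshold $\bar K$, the second window length, $N_0$, and $\eta_0$.

In $k$ steps, all true and muted trajectories stay within $C^k\sigma_0$ of $g_0$. Thus Section IV-B applies when $\eta_0$ is small. We keep $e$ fixed during the window and prove a drift of $-2$. Updating $e$ at the end changes $H$ by at most $2\eta_0(V+\Phi)$, and so changes $\Psi$ by less than $1$.

Normalize $\Phi_0=1$, and give particle $i$ the weight $q_i=|D_0^i|^\beta$. Over a window of length at most $2k$, put

$$X=1+\max_{t,i}\frac{|w_t^i|}{\Phi_t},\qquad Y=\sum_t\log^+\frac{\Phi_t}{\Phi_{t+1}}.$$

The moments of $\pi(\zeta)$ are bounded uniformly in $d$, so $E[\sum_i|w_t^i|^\beta\mid\mathcal F_t]\le C\Phi_t^\beta$. Thus $EX\le Ck$. Lemma 2(c) gives $EY^2\le Ck^2$. By Lemma 5(a),

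$$1+K_t\le CX(1+K_0)\frac{\max_{s\le t}\Phi_s}{\Phi_t}\le CX(1+K_0)\exp Y.\tag{12}$$

*Case 1: $K_0>\bar K$.* We take $\tau=k$. Call particle $i$ *typical* if both of the following hold.

- With $i$ muted, $|D_t^i|\ge k^{-12}\rho^{t-s}|D_s^i|$ whenever its mode is constant on $[s+1,t]\subset[1,k]$.
- Whenever $i$ takes over at a time $t+1\le k$, we have $\Phi_{t+1}\ge k^{-2}N^{1/\beta}|D_t^i|$.

By Lemmas 2(b) and 3, each particle is typical with probability at least $1-C/k$. Hence, except with probability $C/k$, the typical particles have total weight at least $1/2$ and $X,Y\le k^2$. On this event we may take $A\le C_k\Phi_k$ in Lemma 5.

If a typical particle of weight at least $1/(4k)$ takes over, then $\Phi_k\ge c_kN^{1/\beta}\ge1$ for large $N$. Otherwise, since there are at most $k$ takeovers, the typical particles that never take over have weight at least $1/4$. By Lemma 5(b), either $K_k\le C_k$ or $\Phi_k\ge k^{-C}\rho^k$. In every case, Lemma 5(a) gives

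$$K_k\le k^C(\sqrt\omega/\rho)^kK_0+C_k.$$

On the exceptional event, use (12) and the Cauchy–Schwarz inequality. For large $k$, and then large $\bar K$, we obtain

$$E\log\frac{1+K_k}{1+K_0}\le-ck+C\sqrt k\le-1.$$

Since $E(-\log\Phi_k)\le Ck$, a large $C_*$ completes this case.

*Case 2: $K_0\le\bar K$.* Take a new, large $k$. Put $M=\exp(c_0k)$ and $P_0=\exp(-C_0k)$, so that $M^{-\beta}\le P_0^2$. For $R>1$, let $\mathcal E_R$ be the event that $\Phi$ reaches $R$ by time $2k$. Stop when this happens, or at time $2k$ if it does not. By (12),

$$E(\Psi_\tau-\Psi_0)\le C\log k-P(\mathcal E_R)\log R+Ck\,P(\mathcal E_R^c)^{1/2}.\tag{13}$$

If $P(\mathcal E_M^c)\le1/k$, take $R=M$ and we are done. Assume therefore that $P(\mathcal E_M^c)>1/k$. We show that $R=N^{1/(2\beta)}$ satisfies $P(\mathcal E_R)\ge c_k$. Then (13) finishes the proof for large $N$.

*Step 1: Some particle has $|D_0^i|\ge1/M$.* Otherwise all weights are below $M^{-\beta}$. Discard those below $1/(2N)$. From the others, form $B=4k^2$ disjoint blocks, each of weight at least $1/(4B)$. Some block contains a particle that takes over by time $k$ with probability at most $1/(4k)$. Mute that block.

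Given the environment, the events of Lemma 6 for its members are independent, and each has probability at least $P_0$. By Chebyshev's inequality, the members for which the event occurs have weight at least $P_0/(8B)$. The failure probability is at most $16BM^{-\beta}/P_0\le1/(4k)$. So, with probability at least $1-1/(2k)$, the true process satisfies

$$\sum_{t\le k}\Phi_t^\beta\ge M^{5\beta}P_0/(8B)\ge(k+1)M^\beta.$$

This contradicts $P(\mathcal E_M^c)>1/k$.

*Step 2: With probability at least $P_0/(2k)$, this particle takes over by time $2k$ or $\mathcal E_R$ occurs.* We may assume that its takeover probability is at most $1/(4k)$. With probability at least $1/(2k)$, it does not take over, $\mathcal E_M$ fails, and $X\le M$. Lemma 5(a) then gives $\Lambda_t\le CM^2$ throughout the window. Hence

$$y(g_{2k})-y(g_0)\le\sum_t\Lambda_t\le M^3.\tag{14}$$

So the environment obtained by muting $i$ satisfies (14) with probability at least $1/(2k)$. Given such an environment, the event of Lemma 6 has probability at least $P_0$.

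Suppose that this event occurs, but that $i$ does not take over and $\mathcal E_R$ fails. Then $w_t^i\ge cM^4$ at some $1\le t\le k$. For small $\eta_0$, Lemma 4 applies with $\lambda=1$. Equation (6) gives $|u_t^i|+|u_{t+1}^i|\ge cM^4$. Lemma 4(b) and (14) bound the same sum by $CM^3$, a contradiction.

Finally, apply Lemma 2(a) and (b) with a sufficiently small parameter. Except with probability $P_0/(4k)$, a first takeover by $i$ within the window makes $\Phi\ge c_kN^{1/\beta}\ge R$. Thus $P(\mathcal E_R)\ge P_0/(4k)$. ∎

## V. First Hitting Time

Fix $N\ge N_0$. Constants may now depend on $N$. Let $f$ be $C^1$ and quasiconvex, with minimum $f(0)=0$. Put

$$h_0=\max_if(x_0^i),\qquad \tau_\varepsilon=\min\{t:f(g_t)\le\varepsilon\}\quad(0<\varepsilon<h_0).$$

Let $\eta_1=\eta_0^2$, and let $C_1$ be a sufficiently large constant. The following definition lists the geometric properties that we need.

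*Definition 4:* Let $\Theta\ge\max(C_1,d)$, $\delta=(\log\Theta)^{-C_1}$ and $0<\gamma\le\delta$. Let $r$ be positive and nondecreasing on $(0,\infty)$, with $r(2h)\le2r(h)$ and with $r\circ f$ 1-Lipschitz. Call $f$ *regular* if the following hold for all $h\in[\varepsilon,h_0]$, where $S_h=\{f\le h\}$.

- (R1) If $f(z)\ge h/2$ and $\mathrm{dist}(z,S_h)\le r(h)$, then $f$ is $\eta$-flat on $B(z,\eta r(h))$ for every $\eta\le1$.
- (R2) $S_h\subset B(0,\Theta r(h))$.
- (R3) If $f(g)\le f(p)=h$, $|p-g|\ge\eta_1r(h)/10$ and $|x-(p+g)/2|\le r(h)/\Theta$, then $f(x)<h$.
- (R4) For all $z$ and all $s\ge\delta r(h)$, we have $P\big((1-\gamma)h\le f(z+s\zeta)<h\big)\le\delta$.

Call a time $t<\tau_\varepsilon$ *calm* if $\sigma_t\le\eta_1r(f(g_t))$, and *active* otherwise. By (R1), Theorem 1 applies at calm times. A *gain* is a step in which some $f(p^i)$ is multiplied by less than $1-\gamma$. Put $T=\lceil\log^2\Theta\rceil$. We first show that active times are accompanied by gains.

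*Lemma 7:* Let $f$ be regular. Consider a state with $f(g_0)>\varepsilon$ and $|x_0^i|+|v_0^i|\le\Theta^2r_i$ for all $i$, where $r_i=r(f(p_0^i))$. With probability at most $1/T$, time $T$ is active, no gain occurs by time $2T$, and $f(g_{2T})>\varepsilon$.

*Proof:* Work on this event. Each $f(p^i)$ stays above half its initial value. In particular, a particle $j$ that holds the global best at some time has $r_j\le2r_i$ for all $i$. Measure lengths for particle $i$ in units of $r_i$. Set

$$J=\lceil C\log T\rceil,\qquad\theta_3=T^{-70},\qquad\theta_2=T^{-108},\qquad\theta_1=T^{-32}\rho^J\theta_2.$$

Call a time $t\ge1$ *ready* for a particle if $0<|D_t|$ and $|v_t|\le T^{33}|D_t|$. Outside an event of probability $O(T^{-2})$, the following hold for every particle up to time $2T$.

1) If $|D_t|\ge\theta_1$, the particle does not improve at $t+1$. This follows from (R4), since $C_1$ is large and there are no gains.

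2) If it does not improve in $(s,t]$, then $|D_t|\ge T^{-32}\rho^{t-s}|D_s|$. This is Lemma 3 with $\lambda=T^{-16}$, applied to at most two modes.

3) If in addition $|\Delta g|\le T^{34}\theta_2$ on $(s,t]$, then
$$|D_t|\le T^3\big(T^{34}\theta_2+\Theta^3\exp(-c(t-s))\big).$$
Indeed, Lemma 1(b) keeps $|x|+|v|$ below $\Theta^3$. Then use Lemma 1(a) and Markov's inequality.

4) No interval without improvements on which $|D|\le\theta_3$ contains $J$ ready times. To see this, apply (R1) around the position at a ready time, with $\eta=CT^{33}\theta_3$. By Lemma 4(c), the interval ends within $k_0$ steps if the next $k_0$ kicks are at least $|F|/2$. This has probability at least $c$.

We show that these four statements are incompatible with time $T$ being active.

*Velocities.* For $s<t$, statements 1) and 2) imply $|D_s|\le T^{32}\rho^{-(t-s)}\max(\theta_1,|D_t|)$. To check this, follow the particle from $s$ until time $t$ or until $|D|$ first falls below $\theta_1$. Since $\omega<\rho$, summing (3) gives

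$$|v_t|\le T^{33}\max(\theta_1,|D_t|)\qquad(t\ge T/2).\tag{15}$$

*Waking.* Say that a particle *wakes* at the first $t\ge T/2$ with $|D_t|\ge\theta_2$. By 1) and 2), it then keeps $|D|\ge\theta_1$ for $J$ steps. By (15), these times are ready. By 4), $|D|$ exceeds $\theta_3$ at one of them, and the argument repeats. Thus an awake particle never improves again, and it exceeds $\theta_3$ in every $J$ consecutive times.

*Moves of the global best.* Consider a move after time $T/2$. If the previous holder of the global best is not awake after the move, then (5) and (15) bound the move by $T^{34}\theta_2\min_ir_i$. Otherwise that particle can never hold the global best again. So at most $N$ moves exceed this bound.

Suppose that some particle wakes by time $3T/2$. The interval $[3T/2,2T]$ contains a subinterval of length $cT$ with no large move. On its second half, 3) gives $|D|<\theta_3$. This contradicts the previous description of an awake particle.

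*No particle wakes by time $3T/2$.* In this remaining case, $|D|$, $|v|$, $|\Delta g|$ and $|\Delta p|$ are all at most $CT^{34}\theta_2$ on $(T/2+1,3T/2]$.

Some particle has $|p_T^i-g_T|\ge\eta_1r_i/8$. Otherwise the Lipschitz property gives $r_i\le3r(f(g_T))$ for all $i$, and time $T$ is calm. This particle keeps $|p-g|\ge\eta_1/10$ on $[T,3T/2]$. It cannot improve there, because an improvement makes $|p-g|=|D|$. Hence (R3) gives $|D|>1/\Theta$ throughout.

At a time that is not ready, $|v_t|>1/\Theta$ and $|v_{t+1}|\le(\omega+CT^{-33})|v_t|$. There cannot be $C\log\Theta$ consecutive such times. So the interval contains at least $cT/\log\Theta>J$ ready times, contradicting 4). ∎

*Lemma 8:* Let $f$ be regular, let $\Phi_0>0$, and put $I_0=\log\big(2+(V_0+r(h_0))/\Phi_0\big)$. Then

$$E\tau_\varepsilon\le C\gamma^{-1}\log^3\Theta\,\log(2h_0/\varepsilon)+CI_0\log\Theta.$$

*Proof:* Fix $n$, and put $\bar n=E\min(\tau_\varepsilon,n)$. Let $\bar a$ be the expected number of active times before $\min(\tau_\varepsilon,n)$.

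We first count the times at which the size hypothesis of Lemma 7 fails. For one particle, put

$$R_t=\Theta r(\max(\varepsilon,f(p_t))),\qquad G_t=\log\Big(1+\frac{Q(x_t,v_t)}{\Theta^2R_t^2}\Big).$$

By Lemma 1(b) and Jensen's inequality, the conditional expectation of

$$G_{t+1}-G_t-2\log(R_t/R_{t+1})$$

is at most $C/\Theta^2$. It is at most $-c$ when $|x_t|+|v_t|>\Theta R_t$. The logarithmic terms sum to at most $2\log(2h_0/\varepsilon)$. Also $G_0\le C(I_0+\log\Theta+\log(2h_0/\varepsilon))$. So the expected number of such times is at most

$$C\big(I_0+\log\Theta+\log(2h_0/\varepsilon)+\bar n/\Theta^2\big).$$

There are at most $N\gamma^{-1}\log(h_0/\varepsilon)$ gains before $\tau_\varepsilon$. For each $t\ge T$, apply Lemma 7 from time $t-T$. Counting separately the times within $T$ of $0$, of $\tau_\varepsilon$ or of a gain, we get

$$\bar a\le C\big(T\gamma^{-1}\log(2h_0/\varepsilon)+I_0+\bar n/T\big).\tag{16}$$

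Now divide the run into blocks. At a calm time, use the stopping time of Theorem 1. At an active time, take one step. Let $\nu$ be the first block boundary at or after $\min(\tau_\varepsilon,n)$.

We always have $\Lambda_{t+1}\le C\sqrt d\,(V_t+\Phi_t+\Phi_{t+1})$. By Lemma 2(c), an active step therefore increases $\Psi$ in expectation by at most $C\log d\le C\log\Theta$. Hence

$$\frac{\bar n-\bar a}{k_*}-C\bar a\log\Theta\le E(\Psi_0-\Psi_\nu).$$

Lemma 1(b) and optional stopping give $E\Phi_\nu^2\le C(\bar n+k_*)(V_0+\Theta r(h_0))^2$. Thus the right side is at most $C(I_0+\log\Theta)+\log(\bar n+k_*)$. Insert (16). Since $(\log\Theta)/T$ is small, all terms involving $\bar n$ can be absorbed on the left. Letting $n\to\infty$ proves the lemma. ∎

**Theorem 2:** Assume (1), $d\ge3$ and $N\ge N_0$. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum $f(0)=0$, and put $\kappa=L/\mu$. If the initial positions do not all coincide, then for $0<\varepsilon<h_0$,

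$$E\tau_\varepsilon\le C\kappa d\,(\log\kappa d)^C\log\frac{2h_0}{\varepsilon}
+C\log(\kappa d)\,\log\left(2+\frac{\max_i(|x_0^i|+|v_0^i|)}{\max_{i,j}|x_0^i-x_0^j|}\right).$$

Under (2), $N_0$ depends only on $\omega,\phi$, and $C$ depends only on $\omega,\phi,N$. Otherwise both may also depend on $d$.

*Proof:* Take

$$r(h)=\frac{\sqrt{\mu h/d}}{L},\qquad\Theta=C(\kappa d)^2,\qquad\gamma=\frac{c\delta^3}{\kappa d}.$$

The inequalities $2\mu f\le|\nabla f|^2\le2Lf$ give (R1) and the Lipschitz property of $r\circ f$. Condition (R2) follows from $f(x)\ge\mu|x|^2/2$. For (R3), write $r=r(h)$ and note that

$$f(x)\le h-\frac{\mu\eta_1^2r^2}{800}+Lr^2\Big(\frac{\sqrt{2\kappa d}}\Theta+\frac1{2\Theta^2}\Big)<h.$$

It remains to check (R4). Let $S=\{f<h\}$. By convexity, $f<(1-\gamma)h$ on $(1-\gamma)S$. So the probability in (R4) is at most the total variation distance between the laws of $z+s\zeta$ and $(z+s\zeta)/(1-\gamma)$. We may assume that $z$ is within $s$ of $S$. Then $|z|/s\le3\kappa\sqrt d/\delta$.

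Dilating $\zeta$ by $1/(1-\gamma)$ changes its law by $\gamma$. For translations, note that its density is proportional to $|\zeta|^{1-d}$ on the unit ball. Remove the part $|\zeta|<\delta/2$, which has mass $\delta/2$. Since $E|\xi_1|\le d^{-1/2}$, the directional derivative of the remaining density has total mass at most $\sqrt d(\log(2/\delta)+2)$, including the jumps on its two boundary spheres.

The translation needed has length $\gamma|z|/s$. The distance is therefore at most

$$\gamma+\frac\delta2+\frac{3\gamma\kappa d}{\delta}\Big(\log\frac2\delta+2\Big)\le\delta.$$

Thus $f$ is regular. Apply Lemma 8, using $r(h_0)\le\max_i|x_0^i|$ and $\Phi_0\ge\frac12\max_{i,j}|x_0^i-x_0^j|$. ∎

Each iteration uses $N$ evaluations, so the same bound holds for their number. The algorithm is invariant under translations and under strictly increasing transformations of $f$. The theorem extends to these accordingly.

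## VI. Sensitivity to the Shape of Sublevel Sets

In SPSO2011, a following particle with fixed attractors converges to their midpoint, where its sampling radius vanishes. The particle stays useful only if this midpoint improves its personal best. This is why quasiconvexity is necessary.

Call $f$ *strictly quasiconvex* if it is quasiconvex and $f((p+g)/2)<\max(f(p),f(g))$ whenever $p\ne g$.

**Theorem 3:** Assume (1) and $d\ge3$.

(a) Let $f$ be $C^2$ and strictly quasiconvex, with bounded sublevel sets and exactly one critical point $x^*$. Suppose that $N\ge N_0$ and that the initial positions do not all coincide. Then every level above $f(x^*)$ is reached in finite expected time, and $g_t\to x^*$ almost surely.

(b) Let $f$ be $C^1$ and not quasiconvex, and let its noncritical points be dense. For every $N\ge2$, there is a nonempty open set of initial positions and velocities from which $g_t$ converges to a noncritical point with positive probability.

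*Proof:* (a) Normalize $x^*=0$ and $f(0)=0$, and fix $\varepsilon$. By compactness, (R1) holds with a small constant $r$. Then (R2) and (R3) hold for large $\Theta$.

Positive level sets have measure zero. So the volume of $\{(1-\gamma)h\le f<h\}$ tends to zero with $\gamma$, uniformly for $h\in[\varepsilon,h_0]$. The densities of $z+s\zeta$ with $s\ge\delta r$ are uniformly integrable. Hence (R4) holds for small $\gamma$, and Lemma 8 applies.

(b) There is a segment, parametrized by $[0,1]$, on which $f$ has a common value $h$ at the endpoints and exceeds $h$ in between. Let $g$ be the endpoint $1$. Choose $h'$ strictly between $h$ and the minimum of $f$ on $[1/4,3/4]$. Let $p$ be the last point of $[0,1/4]$ with $f(p)=h'$. With $m=(p+g)/2$, we have

$$f(g)<f(p),\qquad f\big(m+\omega^t(p-m)\big)>f(p)\quad(1\le t\le\infty).\tag{17}$$

These inequalities persist under small changes of $g$. So we may assume that $\nabla f(g)\ne0$.

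Start one particle at $g$, with a small velocity in a descent direction. As long as no other particle improves, it has $D=0$ and improves at every step. It thus moves along a line to a noncritical point $g_\infty$ near $g$. This is the mechanism of the one-particle example in [12]. Redefine $m=(p+g_\infty)/2$; then (17) still holds.

Start the other particles at $p$, with velocity $(1-\omega)(m-p)/\omega$. If $F_t+|F_t|\zeta_t$ vanished at every step, they would visit exactly the points in (17). Zero lies in the support of this vector. Hence, for any fixed $n$, with positive probability they follow these points as closely as we wish up to time $n$, without improving. This remains true for sufficiently small perturbations of all the initial data.

From time $n$ on, consider the process in which their personal bests are frozen. Since $|\Delta g_t|=O(\omega^t)$, the estimate of Lemma 1(a) makes $\sum_i\sum_{t\ge n}E|x_t^i-m_t^i|^2$ over these particles arbitrarily small, for large $n$ and close tracking. With probability at least $1/2$, they all stay in a neighborhood of $m$ on which $f$ exceeds their personal best values. On that event the frozen and true processes agree, and $g_t$ converges to a noncritical point. ∎

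**Corollary 1:** Assume (1), $d\ge3$ and $N\ge N_0$. Let $f$ be real-analytic, with bounded sublevel sets and exactly one critical point $x^*$. Let the initial positions and velocities have an everywhere positive joint density. Then $g_t\to x^*$ almost surely if and only if $f$ is quasiconvex.

*Proof:* Necessity follows from Theorem 3(b). For sufficiency, a quasiconvex function that is not strictly quasiconvex is constant on some segment. An analytic function would then be constant on a whole line, contrary to boundedness of its sublevel sets. So Theorem 3(a) applies. ∎

For example, the Rosenbrock-type function

$$(x_1-1)^2+100(x_2-x_1^2)^2+\sum_{j\ge3}x_j^2$$

has one critical point and is not quasiconvex. SPSO2011 fails on it with positive probability for every swarm size.

## VII. Conclusion

For $d\ge3$, coefficients satisfying (1) and a sufficiently large swarm, SPSO2011 needs no minimum sampling radius on smooth strongly convex functions. The interaction between particles restores a radius that has become too small. Under (2), one swarm size serves all these dimensions, and the number of evaluations is nearly linear in the dimension. Among analytic functions with bounded sublevel sets and one critical point, quasiconvexity is the exact condition for almost sure convergence.

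The proof gives no practical value of $N_0$, and does not show that the customary 40 particles suffice. We also do not know whether the default coefficients admit a swarm size independent of $d$. Dimensions one and two, bounded domains and the random topology of [2] are not covered.

## References

[1] J. Kennedy and R. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Netw.*, 1995, pp. 1942–1948.

[2] M. Clerc, "Standard particle swarm optimisation from 2006 to 2011," HAL report hal-00764996.

[3] M. R. Bonyadi and Z. Michalewicz, "Analysis of stability, local convergence, and transformation sensitivity of a variant of the particle swarm optimization algorithm," *IEEE Trans. Evol. Comput.*, vol. 20, no. 3, pp. 370–385, 2016.

[4] M. Clerc and J. Kennedy, "The particle swarm—Explosion, stability, and convergence in a multidimensional complex space," *IEEE Trans. Evol. Comput.*, vol. 6, no. 1, pp. 58–73, 2002.

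[5] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto, "Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions," arXiv:2209.12467.

[6] O. Teytaud and S. Gelly, "General lower bounds for evolutionary algorithms," in *Parallel Problem Solving from Nature IX*, 2006, pp. 21–31.

[7] M. Jiang, Y. P. Luo, and S. Y. Yang, "Stochastic convergence analysis and parameter selection of the standard particle swarm optimization algorithm," *Inf. Process. Lett.*, vol. 102, no. 1, pp. 8–16, 2007.

[8] R. Poli, "Mean and variance of the sampling distribution of particle swarm optimizers during stagnation," *IEEE Trans. Evol. Comput.*, vol. 13, no. 4, pp. 712–721, 2009.

[9] C. W. Cleghorn and A. P. Engelbrecht, "Particle swarm stability: A theoretical extension using the non-stagnate distribution assumption," *Swarm Intell.*, vol. 12, pp. 1–22, 2018.

[10] F. van den Bergh and A. P. Engelbrecht, "A convergence proof for the particle swarm optimiser," *Fundam. Inform.*, vol. 105, no. 4, pp. 341–374, 2010.

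[11] M. Schmitt and R. Wanka, "Particle swarm optimization almost surely finds local optima," in *Proc. Genet. Evol. Comput. Conf.*, 2013, pp. 1629–1636.

[12] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540.

[13] A. Raß, M. Schmitt, and R. Wanka, "Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis," arXiv:1504.08241.

[14] H. Huang, J. Qiu, and K. Riedl, "On the global convergence of particle swarm optimization methods," arXiv:2201.12460.

[15] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696.

[16] P. Bianchi, R.-A. Dragomir, and Y. Yesbay, "A continuous-time limit for particle swarm optimization," arXiv:2610.07373.

[17] Y. Akimoto, A. Auger, and T. Glasmachers, "Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule," arXiv:1802.03209.

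[18] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1952.
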